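\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\fopt}{f_{opt}}
\newcommand{\Ropt}{R_{f_{opt}}}
\newcommand{\gemp}{\hat{\theta}^{g}_n}
\newcommand{\optemp}{\hat{\theta}^{f_{opt}}_n}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}

\begin{document}

\title{A Short Proof of the Error Exponent\\ in Agnostic PAC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hendel and Feder studied the probability that empirical risk minimization has excess risk above $\delta$ in agnostic binary classification. For a VC class with a stable optimum they obtained the error exponent $\min\{\delta/4,d\}$, where $d$ is an information projection. We give a short proof that treats finitely and infinitely many competing optima together, and quotes only Sauer's lemma, Jensen's inequality and the weak law of large numbers. The proof gives $d$ in closed form and improves $\delta/4$ to $-\ln(1-\delta)$. It also shows that the theorem, which was stated as an equality of exponents, is an equality precisely when $d\le\delta/4$. In all other cases the error probability decays strictly faster.
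\end{abstract}

\section{Introduction}

The Probably Approximately Correct (PAC) criterion relates the sample size $n$, a tolerance $\delta$, and the probability $\eta_n$ that the learned hypothesis has excess risk above $\delta$. Hendel and Feder \cite{HF} proposed to fix $\delta$ and study the exponential decay of $\eta_n$ for Empirical Risk Minimization (ERM). Their main theorem states that, for a class of finite VC dimension with a stable optimum and for small $\delta$,
\begin{equation}\label{eq:HF}
\eta_n\doteq e^{-n\min\{\delta/4,\,d\}},\qquad d=\KL{\Pi}{Q}>0 .
\end{equation}
Here $d$ does not depend on $\delta$. The exponent is thus linear in $\delta$, as in realizable learning, while the general agnostic bound is quadratic.

The proof in \cite{HF} splits $\eta_n$ into a realizable term and a conditional probability. The first is bounded by the realizable VC inequality. For the second, the conditioning is removed using minimal subsequences, and Sanov's theorem is applied on an auxiliary alphabet. This takes a decomposition theorem and eight lemmas, and infinitely many competing optima require a separate argument.

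In this paper we avoid the split. ERM can fail only if a bad hypothesis ties or beats the optimal one on the sample. A counting argument shows that, on the exponential scale, a whole VC class obeys the Chernoff bound of its most competitive member. This one estimate gives both terms of the minimum. Applied under a tilted distribution, it also shows that the exponent is at most $d$.

The statement \eqref{eq:HF} needs one correction. The constant $\delta/4$ enters \cite{HF} through an upper bound on the realizable term, so that argument can only bound $\eta_n$ from above by the right-hand side. We prove this bound under the original assumptions, and we prove that equality holds if and only if $d\le\delta/4$. Equality fails in the example of \cite{HF} itself. Under the conventions of that paper we also find the exact exponent in the remaining range.

\subsection{Related Work}

The setting, the notions of domination and of a generalized optimum, and the constant $d$ are due to \cite{HF}. We know of no other proof of their theorem.

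Our tools have classical sources. The ghost sample goes back to Vapnik and Chervonenkis \cite{VC}. Devroye \cite{Devroye} saw that making it much larger than the training sample avoids a loss in the exponent, and \cite{SAB} enlarges it in the realizable case. Closest to our counting argument is Catoni \cite{Catoni}, who gives each training point its own row of ghost points, removes them by convexity, and also treats differences of losses. We borrow this arrangement, but keep the exact moment generating function where he uses a variance bound. That the Cram\'er transform is the right exponent for uniform deviations over a VC class was shown in \cite{VA,Vayatis}. Our lower bound uses the usual change of measure from the Cram\'er--Chernoff theorem \cite{Chernoff,DZ}. No theorem from these works is assumed below.

Distribution-dependent rates in agnostic learning are also studied in \cite{HX,HM}. These concern the expected excess risk rather than the exponent at a fixed tolerance.

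\section{Problem Formulation}

The features $x_1,\dots,x_n$ are i.i.d.\ with law $\mu$ and are labeled by a binary ground truth $g$. The hypotheses $f_\theta$, $\theta\in\Theta$, are binary functions, and $\ell$ is the 0-1 loss. For a binary function $f$ put
\[
R_f(\theta)=\mu(f_\theta\neq f),
\]
and let $\hat\theta^f_n$ minimize $\sum_{i=1}^n\ell(f_\theta(x_i),f(x_i))$. Ties may be broken in any way unless we say otherwise. Let $\theta_0$ minimize $R_g$, and write $\fopt=f_{\theta_0}$. As usual in VC theory, the events and random variables that we consider are taken to be measurable. An infimum over the empty set is $+\infty$.

\subsection{PAC Learning}

For fixed $\delta\in(0,1)$, the PAC error probability is
\[
\eta_n=\Pr\big(R_g(\gemp)-R_g(\theta_0)>\delta\big).
\]
The error exponent of a sequence $a_n$ is $\lim_n-\frac1n\ln a_n$, and $a_n\doteq b_n$ means that two sequences have equal exponents.

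\subsection{VC Theory}

Throughout, the class has finite VC dimension $h$. The only fact we take from VC theory is Sauer's lemma \cite{Sauer}: on any $N$ points, the class induces at most $\sum_{i\le h}\binom Ni\le(N+1)^h$ labelings.

\section{Preliminaries}

The first two definitions restate notions from \cite{HF}.

\begin{definition}[Generalized optimum point]
We say that $\theta'$ \emph{dominates} $\theta$ if $\ell(f_{\theta'},g)\le\ell(f_\theta,g)$ almost surely. A hypothesis is a \emph{generalized optimum point} (GLP) if no other hypothesis dominates it. We write $G$ for the set of GLPs other than $\theta_0$. In this definition, hypotheses that agree almost surely count as the same.
\end{definition}

\begin{definition}[Region of the optimum]
$A_{\theta_0}$ is the set of hypotheses that are dominated by $\theta_0$ and by no member of $G$.
\end{definition}

As a running example, taken from \cite{HF}, let $\mu$ be uniform on $[0,1]$, let $g$ be the indicator of $[0.6,0.9)$, and let $f_\theta(x)=\mathbf 1(x\ge\theta)$ for $\theta\in[0,1]$. The optimum $\theta_0=0.6$ dominates the thresholds in $[0,0.9]$, and the threshold $1$ dominates those in $[0.9,1]$. Hence $G=\{1\}$ and $A_{\theta_0}=[0,0.9)$.

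\begin{definition}[Excess loss]\label{def:Z}
For $\theta\in\Theta$ let
\begin{gather*}
Z_\theta(x)=\ell(f_\theta(x),g(x))-\ell(f_{\theta_0}(x),g(x)),\\
p_\theta=\mu(Z_\theta=1),\qquad q_\theta=\mu(Z_\theta=-1),\\
M_\theta(t)=\E\,t^{Z_\theta}=1-p_\theta-q_\theta+p_\theta t+q_\theta/t .
\end{gather*}
When $p_\theta>q_\theta$, let
\begin{equation}\label{eq:rho}
\rho_\theta=\inf_{0<t\le1}M_\theta(t)=1-\big(\sqrt{p_\theta}-\sqrt{q_\theta}\big)^2 .
\end{equation}
\end{definition}

The infimum is attained at $t=\sqrt{q_\theta/p_\theta}$, or is approached as $t\to0$ if $q_\theta=0$. The excess risk of $\theta$ is $p_\theta-q_\theta$, and $\Ropt(\theta)=p_\theta+q_\theta$. Moreover, $\theta_0$ dominates $\theta$ exactly when $q_\theta=0$. Since $(\sqrt{p_\theta}+\sqrt{q_\theta})^2\le2$,
\begin{equation}\label{eq:gap}
\rho_\theta\le1-\tfrac12(p_\theta-q_\theta)^2 .
\end{equation}

\begin{definition}[The constant $d$ of \cite{HF}]
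The regions $\{Z_\theta=1\}$ and $\{Z_\theta=-1\}$, $\theta\in G$, cut the feature space into cells. Let $\chi$ be the alphabet of these cells, so that each such $Z_\theta$ is a measurable function on $\chi$. Let $Q$ be the law that $\mu$ induces on $\chi$. Let $\Pi=\bigcup_{\theta\in G}\Pi_\theta$, where $\Pi_\theta$ is the set of laws $P$ on $\chi$ with $\E_PZ_\theta\le0$. Then
\[
d=\KL{\Pi}{Q}=\inf_{P\in\Pi}\KL{P}{Q}.
\]
\end{definition}

Thus $\Pi$ consists of the laws under which another GLP is at least as good as $\theta_0$. The sets $G$ and $\chi$ may be infinite.

\section{Theoretical Results}

We need only the last two of the five assumptions of \cite{HF}. Stability, uniqueness and consistency are not used separately.

\begin{assumption}\label{as:complete}
The class is complete: if $\sum_k\mu(f_{\vartheta_k}\ne f_{\vartheta_{k+1}})<\infty$, then $f_{\vartheta_k}$ converges almost surely to a member of the class.
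\end{assumption}

\begin{assumption}\label{as:delta}
$0<\delta<\delta_{max}$, where
\[
\delta_{max}=\inf_{\theta\notin A_{\theta_0}}\big(R_g(\theta)-R_g(\theta_0)\big).
\]
\end{assumption}

In \cite{HF}, $\delta_{max}$ is the minimum of this quantity and $\inf_{\theta\notin A_{\theta_0}}\Ropt(\theta)$. The two definitions agree because $p_\theta-q_\theta\le p_\theta+q_\theta$. The role of $\delta/4$ will be played by
\[
r=\inf\big\{-\ln(1-\Ropt(\theta)):\ \Ropt(\theta)>\delta\big\},
\]
which satisfies $r\ge-\ln(1-\delta)>\delta$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:complete} and \ref{as:delta},
\begin{equation}\label{eq:d}
d=\inf_{\theta\in G}\,(-\ln\rho_\theta)\ \ge\ \delta_{max}^2/2>0,
\end{equation}
and $d$ is finite unless $G$ is empty. For every tie-breaking rule,
\begin{equation}\label{eq:main}
e^{-nd-o(n)}\le\eta_n\le(n^3+1)^h\Big(e^{-\min\{r,d\}}+\frac2n\Big)^{n}.
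\end{equation}
\end{theorem}

We prove \eqref{eq:d} in Section \ref{sec:d} and \eqref{eq:main} in Appendices \ref{app:dom} and \ref{app:main}. The main theorem of \cite{HF} follows at once.

\begin{corollary}\label{cor:HF}
Under the same assumptions,
\[
\eta_n\le e^{-n\min\{\delta/4,\,d\}+o(n)},
\]
and \eqref{eq:HF} holds with equality of exponents if and only if $d\le\delta/4$.
\end{corollary}

\begin{IEEEproof}
The bound holds because $r>\delta/4$. If $d\le\delta/4$, both sides of \eqref{eq:main} have exponent $d$. If $d>\delta/4$, the right side has exponent $\min\{r,d\}>\delta/4$.
\end{IEEEproof}

Theorem \ref{thm:main} determines the exponent whenever $d\le r$. The next result, which is not needed for Corollary \ref{cor:HF}, covers $d>r$ as well and recovers the decomposition theorem of \cite{HF}. It uses two conventions of that paper:
\begin{itemize}
\item[(i)] Ties are broken for the worst, so that ERM has excess risk above $\delta$ whenever some empirical minimizer does.
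\item[(ii)] The inequalities $Z_\theta\ge0$, $\theta\in A_{\theta_0}$, hold outside one common null set.
\end{itemize}
Convention (ii) is used tacitly in \cite{HF}, where almost sure domination is applied to the data-dependent hypothesis $\gemp$ at the sample points. It holds for countable classes and in the running example.

\begin{theorem}\label{thm:exact}
Under Assumptions \ref{as:complete} and \ref{as:delta} and conventions (i) and (ii),
\[
\eta_n\doteq e^{-n\min\{r,d\}}.
\]
Moreover, with $C_n=\{\Ropt(\optemp)\le\delta\}$ and $P_R=1-\Pr(C_n)$,
\begin{equation}\label{eq:split}
\eta_n=P_R+(1-P_R)\Pr\big(\gemp\notin A_{\theta_0}\mid C_n\big),
\end{equation}
and the conditional probability has exponent $d$.
\end{theorem}

The proof is in Appendix \ref{app:exact}.

\subsection{Derivation of the Constant $d$}\label{sec:d}

Fix $\theta\in G$. It is not dominated by $\theta_0$, so $q_\theta>0$. It lies outside $A_{\theta_0}$, so $p_\theta-q_\theta\ge\delta_{max}$. Hence $t=\sqrt{q_\theta/p_\theta}$ lies in $(0,1)$ and $\rho_\theta=M_\theta(t)>0$.

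Let $P^*$ be the law on $\chi$ with density $t^{Z_\theta}/\rho_\theta$ with respect to $Q$. Then $\E_{P^*}Z_\theta=(p_\theta t-q_\theta/t)/\rho_\theta=0$. For every law $P$ on $\chi$,
\[
\KL{P}{Q}=\KL{P}{P^*}+(\ln t)\,\E_PZ_\theta-\ln\rho_\theta .
\]
On $\Pi_\theta$ the first two terms on the right are nonnegative, and both vanish at $P^*\in\Pi_\theta$. The minimum over $\Pi_\theta$ is therefore $-\ln\rho_\theta$. This number is finite, and by \eqref{eq:gap} it is at least $\delta_{max}^2/2$. Taking the infimum over $G$ proves \eqref{eq:d}.

\section{Example}

In the running example $p_1=0.3$, $q_1=0.1$ and $\delta_{max}=0.2$. Formula \eqref{eq:d} gives
\[
d=-\ln\big(0.6+2\sqrt{0.03}\big)\approx0.0551,
\]
the value found in \cite{HF} by constrained optimization. For $\delta=0.1$ we have $r=-\ln0.9\approx0.105$. By Theorem \ref{thm:main} the exponent of $\eta_n$ is $d$, whereas \eqref{eq:HF} would give $0.025$.

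The discrepancy can be checked by hand. If ERM fails, then the sample misses $(0.5,0.6)$, or it misses $(0.6,0.7)$, or the threshold $1$ ties or beats the threshold $0.6$. By Chernoff's bound, $\eta_n\le2(0.9)^n+(0.9465)^n$, while $e^{-0.025}>0.975$.

The case of equality in Corollary \ref{cor:HF} also occurs. If $g$ is the indicator of $[0.2,0.61)$, then $p_1=0.41$, $q_1=0.39$ and $\delta_{max}=0.02$. For $\delta=0.01$ we get $d\approx0.00025<\delta/4$.

\section{Conclusions and Future Research}

Both terms of the error exponent come from the single formula \eqref{eq:rho}. Hypotheses in $A_{\theta_0}$ have $q_\theta=0$ and give the realizable term. Every other hypothesis is no more competitive than some GLP in $G$, and these give $d$. The VC dimension enters only through the number of labelings of $n^3$ points, so it would suffice for that number to be $e^{o(n)}$. We do not know whether consistency of ERM alone is enough, a possibility raised in \cite{HF}.

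\appendices

\section{Domination by a GLP}\label{app:dom}

The following fact, and the use of a descending chain to prove it, appear in \cite{HF}. Choosing the chain almost greedily, as in \cite{BB}, shortens the proof.

\begin{lemma}\label{lem:dom}
Under Assumption \ref{as:complete}, every $\theta\notin A_{\theta_0}$ is dominated by a member of $G$.
\end{lemma}

\begin{IEEEproof}
Put $\vartheta_1=\theta$. Among the hypotheses that dominate $\vartheta_k$, choose $\vartheta_{k+1}$ with risk within $1/k$ of the infimum. The distances $\mu(f_{\vartheta_k}\ne f_{\vartheta_{k+1}})=R_g(\vartheta_k)-R_g(\vartheta_{k+1})$ are summable. So the sequence has a limit $\theta^*$ in the class, which dominates every $\vartheta_k$.

If $\theta'$ dominates $\theta^*$, then it dominates every $\vartheta_k$, and
\[
R_g(\theta')\ge R_g(\vartheta_{k+1})-1/k\ge R_g(\theta^*)-1/k
\]
for all $k$. Hence $f_{\theta'}=f_{\theta^*}$ almost surely, and $\theta^*$ is a GLP. So either $\theta^*\in G$, or $\theta_0$ dominates $\theta$. In the second case some member of $G$ also dominates $\theta$, because $\theta\notin A_{\theta_0}$.
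\end{IEEEproof}

\section{Proof of the Main Theorem}\label{app:main}

\subsection{Counting Lemma}

In this lemma $\mu$, $g$ and the reference hypothesis $\theta_0$ of Definition \ref{def:Z} are arbitrary. In particular, $\theta_0$ need not be optimal. We say that $\theta$ \emph{wins} on a list of points if the sum of $Z_\theta$ over the list is at most $0$.

\begin{lemma}\label{lem:count}
Let $B\subseteq\Theta$ and $\rho\ge0$, and suppose that $p_\theta>q_\theta$ and $\rho_\theta\le\rho$ for all $\theta\in B$. The event $E$ that some $\theta\in B$ wins on $x_1,\dots,x_n$ satisfies
\[
\Pr(E)\le(n^3+1)^h(\rho+2/n)^n .
\]
\end{lemma}

\begin{IEEEproof}
Let $m=n^2$, and let $(x_{ij})$ be an $n\times m$ array of i.i.d.\ points whose first column is the sample. A \emph{path} picks one position in each row. There are $m^n$ paths, and one of them, $J_0$, is the first column. Let $K_\theta$ be the number of paths on which $\theta$ wins. Give each path $J$ the weight
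\[
W_J=\max\{1/K_\theta:\ \theta\in B\text{ wins on }J\},
\]
with $W_J=0$ if there is no such $\theta$.

The set of paths on which $\theta$ wins depends only on how $f_\theta$ labels the array. Each labeling thus contributes at most $1$ to $\sum_JW_J$, and Sauer's lemma gives $\sum_JW_J\le(n^3+1)^h$. Permuting entries within rows shows that all $W_J$ have the same law. Hence
\begin{equation}\label{eq:weight}
\E\,W_{J_0}\le(n^3+1)^h\,m^{-n}.
\end{equation}

Now fix a first column in $E$ and a $\theta\in B$ that wins on it. Write $\E'$ for the expectation over the other columns. Put $t=\max\{\sqrt{q_\theta/p_\theta},1/n\}\le1$ and $w=t^{Z_\theta}$, so that $w\le n$. Since $p_\theta t\le\sqrt{p_\theta q_\theta}+1/n$ and $q_\theta/t\le\sqrt{p_\theta q_\theta}$, the mean of $w$ is $M_\theta(t)\le\rho+1/n$.

The product of $w$ along a path on which $\theta$ wins is at least $1$. Summing over all paths gives $K_\theta\le\prod_i\sum_jw(x_{ij})$. The rows are independent, so
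\[
\E'K_\theta\le\big(n+m(\rho+1/n)\big)^n=m^n(\rho+2/n)^n .
\]
By Jensen's inequality, $\E'W_{J_0}\ge\E'(1/K_\theta)\ge1/\E'K_\theta$. Integrating over the first column yields
\[
\E\,W_{J_0}\ge\Pr(E)\,m^{-n}(\rho+2/n)^{-n}.
\]
Comparison with \eqref{eq:weight} proves the lemma.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

Formula \eqref{eq:d} was proved in Section \ref{sec:d}. It remains to prove \eqref{eq:main}.

\emph{Upper bound.} Let $B=\{\theta:p_\theta-q_\theta>\delta\}$. The output of ERM always wins on the sample. By Lemma \ref{lem:count}, it therefore suffices to show that $\rho_\theta\le e^{-\min\{r,d\}}$ for $\theta\in B$.

If $\theta\in A_{\theta_0}$, then $q_\theta=0$ and $\rho_\theta=1-\Ropt(\theta)\le e^{-r}$. Otherwise Lemma \ref{lem:dom} gives $\theta^*\in G$ with $Z_{\theta^*}\le Z_\theta$ almost surely. Then $M_\theta\le M_{\theta^*}$ on $(0,1]$, so $\rho_\theta\le\rho_{\theta^*}\le e^{-d}$ by \eqref{eq:rho} and \eqref{eq:d}.

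\emph{Lower bound.} Fix $\theta^*\in G$, and drop this subscript from $Z,p,q,M$. For $0<t<\sqrt{q/p}$, let $\mu_t$ have density $t^Z/M(t)$ with respect to $\mu$. Under $\mu_t$ the mean of $Z$ is $-\gamma$, where
\[
\gamma=(q/t-pt)/M(t)>0 .
\]
Every $\theta\in A_{\theta_0}$ has $Z_\theta\ge0$ almost surely, so under $\mu_t$ its risk exceeds that of $\theta^*$ by at least $\gamma$.

Let $V_n$ be the event that $\theta^*$ has strictly smaller empirical risk than every member of $A_{\theta_0}$, and that $\sum_iZ(x_i)\ge-2\gamma n$. Then $\mu_t^n(V_n)\to1$. For the first condition, apply Lemma \ref{lem:count} under $\mu_t$, with reference hypothesis $\theta^*$, with $B=A_{\theta_0}$, and with $\rho=1-\gamma^2/2$ as allowed by \eqref{eq:gap}. For the second, apply the law of large numbers.

On $V_n$ we have $\gemp\notin A_{\theta_0}$, so the excess risk is at least $\delta_{max}>\delta$. Also on $V_n$,
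\[
\frac{d\mu^n}{d\mu_t^n}=M(t)^n\,t^{-\sum_iZ(x_i)}\ge\big(\rho_{\theta^*}t^{2\gamma}\big)^n .
\]
Hence $\eta_n\ge\mu^n(V_n)\ge(1-o(1))(\rho_{\theta^*}t^{2\gamma})^n$. As $t\uparrow\sqrt{q/p}$ we have $t^{2\gamma}\to1$, and therefore
\[
\limsup_{n\to\infty}\Big(-\frac1n\ln\eta_n\Big)\le-\ln\rho_{\theta^*}.
\]
Taking the infimum over $\theta^*\in G$ completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

The set $B=\{\theta:p_\theta-q_\theta>\delta\}$ equals $\{\theta:\Ropt(\theta)>\delta\}$. Indeed, $q_\theta=0$ on $A_{\theta_0}$, and both sets contain every $\theta\notin A_{\theta_0}$ by Assumption \ref{as:delta}.

Suppose that $\gemp\in A_{\theta_0}$. By (ii), almost surely its excess loss is nonnegative at every sample point. Since it wins, it agrees with $\fopt$ on the sample. Hence every hypothesis that agrees with $\fopt$ on the sample is an empirical minimizer for $g$. By (i), $\gemp\in B$ if and only if one of these hypotheses lies in $B$, that is, if and only if $C_n$ fails. Up to a null set we have shown that
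\[
\{\gemp\in B\}=C_n^{\,c}\cup\{\gemp\notin A_{\theta_0}\},
\]
which gives \eqref{eq:split}.

A fixed $\theta\in B$ agrees with $\fopt$ on the sample with probability $(1-\Ropt(\theta))^n$, and in that case $C_n$ fails. So $\eta_n\ge P_R\ge e^{-nr}$. Together with \eqref{eq:main}, this gives $\eta_n\doteq e^{-n\min\{r,d\}}$.

Finally, Lemma \ref{lem:count} with ground truth $\fopt$ shows that $C_n$ has probability tending to $1$ under $\mu$. The same holds under each $\mu_t$, whose density is bounded away from zero. We may thus replace $V_n$ by $V_n\cap C_n$ in the lower bound above, so the conditional probability in \eqref{eq:split} is at least $e^{-nd-o(n)}$. The matching upper bound is Lemma \ref{lem:count} applied to $\Theta\setminus A_{\theta_0}$, on which $\rho_\theta\le e^{-d}$. \hfill$\blacksquare$

\end{document}
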